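# EXACT REALIZATION OF ONE-DIMENSIONAL OBJECTIVES IN SEMILINEAR ELLIPTIC CONTROL AND LIMITS OF NUMERICAL VERIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem for $-\Delta y+f(y)=u$ in two or three dimensions, with a positive control cost and nonzero constant control bounds. The nonlinearity is monotone, of class $C^4$, and not affine on the range of the admissible states. All data are fixed except the target $y_d\in L^\infty(\Omega)$. We prove that every $C^4$ function on a compact interval occurs exactly, up to affine rescaling, as a piece of a reduced objective that determines all global minimizers. Hence the solution set can be a copy of any nonempty compact subset of the real line. For linear finite elements on convex polyhedral domains, no order of convergence holds without further assumptions, even if the optimal control is unique. For a suitable target, the distance from the discrete global minimizers to the stationary controls exceeds any prescribed null sequence infinitely often.

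## 1. Introduction

Let (P) be the problem of minimizing

$$J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2, \tag{1.1}$$

where the state $y=S(u)$ solves

$$-\Delta y+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

and the control belongs to

$$U_{ad}=\{u\in L^2(\Omega): a\le u\le b\}. \tag{1.3}$$

The hypotheses (A1)–(A3) on the data are listed at the end of this section.

The numerical analysis of (P) rests on a second-order sufficient condition (SSC). In its weakest form, this condition is equivalent to quadratic growth, see Bonnans [4] and Casas and Tröltzsch [5]. It underlies the finite element error estimates of Arada, Casas and Tröltzsch [3]. Since it concerns the unknown solution, it is usually assumed. Mittelmann [10] tested it on discretized problems.

Rösch and Wachsmuth [13] asked whether a computed solution lies near a stationary point, or a local minimizer, of the continuous problem. They gave a computable test that confirms this, together with (SSC), if the discrete solution has enough coercivity. Akindeinde and Wachsmuth [2] treated finite-dimensional control spaces. Ahmad Ali, Deckelnick and Hinze [1] certified global optimality when the adjoint state is small.

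These results leave open how much is at stake when such tests fail. Problem (P) is very special: the cost is quadratic, the equation is scalar and monotone, and $f$ may be a polynomial. One could therefore hope that solutions are always isolated, that some power-type growth always holds, or that finite elements always converge with some positive order. Verification would then be needed only to obtain good constants and rates.

We show that all three hopes are false, for **every** choice of $\Omega,f,\nu,a,b$ satisfying (A1)–(A3). Only the target $y_d\in L^\infty(\Omega)$ is varied.

- Minimize $J$ over the admissible controls with a prescribed mean value on a certain ball. The resulting function of one variable determines the global minimizers. On an interval, it can be made *exactly* equal to a positive multiple of any given $C^4$ function, plus a constant (Theorem 7.1).
- The set of global minimizers can be a bi-Lipschitz copy of any nonempty compact subset of $\mathbb R$. A unique global minimizer can be flat of infinite order, and it can be a limit of other local minimizers (Corollary 7.2).
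- For linear finite elements on convex polyhedral domains, no mesh size is sufficient for all targets in a certain bounded set. Moreover, convergence for a single uniquely solvable problem can be arbitrarily slow along a subsequence. Both statements concern the distance to *all* stationary controls (Theorem 8.2).

The closest earlier results known to us concern nonuniqueness. Pighin [11] found targets with at least two global minimizers for unconstrained problems on a ball, with boundary control or with disjoint control and observation regions. Christof and Hafemeyer [6] proved nonuniqueness and instability for general non-affine control-to-state maps, varying a desired control as well as the target. Neither work prescribes the solution set or addresses convergence orders. Our theorem resembles the realization results for parabolic dynamics of Poláčik [12], in which the nonlinearity is designed. Choosing an adjoint state and reading off the target is a standard way to construct test examples [14]. The difficulty here is that one target must serve a whole curve of controls.

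Section 2 recalls the optimality conditions, and Section 3 explains the strategy and fixes the reference data. The free boundaries, the differential equations and the objective are estimated in Sections 4–6. Section 7 contains the main theorem, Section 8 treats the discretization, and Section 9 returns to the example of [13].

**Assumptions.**

**(A1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain, convex or of class $C^{1,1}$. The constants satisfy $\nu>0$, $a<b$ and $ab\ne0$.

**(A2)** $f\in C^4(\mathbb R)$, $f(0)=0$ and $f'\ge0$.

**(A3)** $f$ is not affine on the interval $[\min S(a),\max S(b)]$.

By comparison, all admissible states take their values in this interval. If (A3) fails, then (P) is a strictly convex quadratic problem for every target. Thus (A3) cannot be weakened.

## 2. Optimality conditions and basic estimates

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $L^1$ and maximum norms. The space $Y=H^2(\Omega)\cap H_0^1(\Omega)$ embeds into $W^{1,6}(\Omega)$ and $C^{0,1/2}(\bar\Omega)$.

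For a bounded potential $g\ge0$, the operator $-\Delta+g$ is an isomorphism $Y\to L^2(\Omega)$, see [8]. By transposition it is an isomorphism $L^2(\Omega)\to Y^*$. The bounds are uniform for bounded sets of potentials. Admissible states are bounded in $Y$, and $y=S(u)$, $\hat y=S(\hat u)$ satisfy

$$\|y-\hat y\|_Y\le C\|u-\hat u\|,\qquad \|y-\hat y\|\le C\|u-\hat u\|_{Y^*}\le C\|u-\hat u\|_1. \tag{2.1}$$

Put $L_y=-\Delta+f'(y)$. The adjoint state of $u$ is $p=L_y^{-1}(y-y_d)$, and the gradient of $J$ is $p+\nu u$. Define

$$U(z)=\min\{b,\max\{a,-z/\nu\}\}.$$

This function has kinks at $k_b=-\nu b$ and $k_a=-\nu a$, and

$$(z+\nu U(z))(v-U(z))\ge0\qquad\text{for all }v\in[a,b]. \tag{2.2}$$

A control is *stationary* if $u=U(p)$. Every local minimizer is stationary. We say that *quadratic growth* holds at $\hat u$ if $J(u)-J(\hat u)$ is at least a positive multiple of $\|u-\hat u\|^2$ for admissible $u$ near $\hat u$ in $L^2(\Omega)$. At a stationary control, this is equivalent to (SSC) on the critical cone [4, 5].

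**LEMMA 2.1.** *Let $u,\hat u\in U_{ad}$, $v=u-\hat u$ and $\Theta=f(y)-f(\hat y)-f'(\hat y)(y-\hat y)$. If $\hat p$ is the adjoint state of $\hat u$, then*

$$J(u)-J(\hat u)\ge(\hat p+\nu\hat u,v)+\frac\nu2\|v\|^2-(\hat p,\Theta). \tag{2.3}$$

*Moreover, $|\Theta|\le C|y-\hat y|^2$ and $\|\Theta\|_{W^{1,1}}\le C_0\|v\|_1$, with constants independent of $y_d$.*

*Proof.* Expand the squares in $J$ and use $L_{\hat y}(y-\hat y)=v-\Theta$. This gives (2.3) as an equality with the additional term $\frac12\|y-\hat y\|^2$. The bounds follow from Taylor's formula, (2.1), and

$$\nabla\Theta=(f'(y)-f'(\hat y))\nabla y-f''(\hat y)(y-\hat y)\nabla\hat y.\qquad\square$$

## 3. Strategy and reference data

We will make the adjoint state very large on most of $\Omega$. This freezes the control there. Through the nonlinearity, it also produces a concave term in the objective.

The control remains free in a small ball $B$. There it equals $b$ near the center and $a$ near the boundary, with an inactive shell in between. As its mean value increases, the outer boundary of the shell moves outward and crosses each point at most once. We can therefore prescribe the motion of this boundary by adjusting the target along its path. Seen from the state equation, the control in $B$ is nearly a point mass, so the adjustment feeds back only weakly. A contraction argument then closes the construction.

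### 3.1. The concave term

By (A3), $f''(S(a))$ or $f''(S(b))$ does not vanish identically. Hence there is a constant $c\in(a,b)$ such that $y_c=S(c)$ satisfies $f''(y_c)\not\equiv0$. Fix $x_0\in\Omega$ and let $G=L_{y_c}^{-1}\delta_{x_0}\in L^2(\Omega)$. This Green function is positive. Set

$$\alpha=3\nu,\qquad \mu=\frac{\alpha f''(y_c)}{\|f''(y_c)G\|^2},\qquad q_*=-L_{y_c}^{-1}\big(\mu f''(y_c)G\big).$$

Then

$$-q_*(x_0)=\int_\Omega\mu f''(y_c)G^2\,dx=\alpha. \tag{3.1}$$

Let $q_0=\frac12\min\{|k_a|,|k_b|,k_a-k_b\}>0$. Fix $\ell>0$ with $4\ell\|q_*\|_\infty\le q_0$ and $120\ell\le b-a$. Put $I=[-2\ell,2\ell]$ and $I'=[-3\ell,3\ell]$.

### 3.2. The radial profile

Let $\beta=3\nu(b-a)$. Choose $\Pi\in C^\infty(\mathbb R)$ with $\Pi(1/3)=k_b$ and $\beta\le\Pi'\le2\beta$, such that $\Pi'=\beta$ precisely on

$$\Big[\frac13-\frac{\ell}{b-a},\ \frac23+\frac{\ell}{b-a}\Big].$$

Then $\Pi(2/3)=k_a$ and $\int_0^1U(\Pi)\,dr=(a+b)/2$. The function $m(z)=\int_0^1[U(\Pi-z)-U(\Pi)]\,dr$ satisfies

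$$m'(z)=\nu^{-1}\big|\{r\in(0,1):k_b<\Pi(r)-z<k_a\}\big|\le1/\alpha,$$

with equality exactly for $|z|\le\alpha\ell$. For $|z|\le\beta/20$ it is smooth and $m'\ge1/(2\alpha)$. Hence $s_0=m^{-1}$ is smooth on $I'$, with $|s_0|\le\beta/20$ and $s_0'\ge\alpha$.

The functions $R_0=\Pi^{-1}(k_b+s_0)$ and $\sigma_0=\Pi^{-1}(k_a+s_0)$ satisfy

$$|R_0-\tfrac13|\le\tfrac1{20},\qquad|\sigma_0-\tfrac23|\le\tfrac1{20},\qquad\sigma_0'>0,\qquad s_0'(\sigma_0-R_0)=\nu. \tag{3.2}$$

Define

$$\Phi_0(t)=\int_0^ts_0(z)\,dz-\frac\alpha2t^2\quad(t\in I),\qquad \Psi(t)=\frac\alpha2t^2-\int_0^{\alpha t}m(z)\,dz\quad(t\in\mathbb R).$$

Both functions are convex and nonnegative, and both vanish exactly on $[-\ell,\ell]$.

### 3.3. The frozen region

Put $K_1=2C_0\|\mu\|_\infty+1$ and choose $K$ with

$$K\min\{c-a,b-c\}\ge K_1+\|\mu\|_\infty+1.$$

Three positive numbers $\eta,\varepsilon,\kappa$ remain. They are chosen sufficiently small, in this order. Constants $C$ are independent of all three, and constants $C_\varepsilon$ are independent of $\kappa$. The symbol $o(1)$ refers to $\varepsilon\to0$. It is uniform in $\kappa$ and in all controls, curves and parameters considered below.

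Let $B$ be the ball with center $x_0$ and volume $\varepsilon$, and let $\rho$ be its radius. We use the coordinates

$$\xi=(x-x_0)/\rho,\qquad r=|\xi|^N,\qquad\omega=\xi/|\xi|.$$

The mean value over $B$ is $\int\!\int_0^1\cdot\,dr\,d\omega$, where $d\omega$ is the normalized measure on the sphere. Put $\mathcal A=\{\xi:1/6<r<5/6\}$. Norms on $\mathcal A$ always refer to the variable $\xi$.

Divide $\mathbb R^N$ into cubes of side $\varepsilon$. Split each cube into two slabs so that the function $u^\circ$, equal to $a$ on one slab and to $b$ on the other, has mean $c$ on the cube. By Vitali's theorem there are finitely many disjoint closed balls $D_i\subset\Omega\setminus\bar B$, $i\ge1$, each inside one slab, such that

$$D=\bigcup_{i\ge1}D_i,\qquad E=\Omega\setminus(B\cup D),\qquad|E|\le\varepsilon^2.$$

Let $x_i$ and $\rho_i$ be their centers and radii, and put $\rho_0=\rho$. Enlarge these balls and $B$ slightly, keeping their closures disjoint and inside $\Omega$. Denote the union of the enlarged open balls by $\Omega'$.

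Fix a smooth $\zeta$ with $\zeta=1$ on $(-\infty,0]$, $\zeta=0$ on $[1,\infty)$ and $\zeta'<0$ in between. With $\zeta_i(x)=\zeta((|x-x_i|-\rho_i)/\kappa)$, set

$$P_0=\Pi(r)\zeta_0+\frac1\varepsilon\sum_{i\ge1}\big[\mu(x_i)+K(c-u^\circ(x_i))\big]\zeta_i,\qquad \bar u=U(P_0),\qquad\bar y=S(\bar u).$$

On $D$ we have $|P_0|\ge(K_1+1)/\varepsilon$ and $\bar u=u^\circ$. Since $u^\circ\rightharpoonup^*c$ and $|\Omega\setminus D|\to0$,

$$\|\varepsilon P_0\|_\infty\le C,\qquad\varepsilon P_0\rightharpoonup^*\mu\ \text{ in }L^\infty(\Omega),\qquad\|\bar y-y_c\|_\infty=o(1). \tag{3.3}$$

The reduced variable is

$$\tau(u)=\frac1{|B|}\int_Bu\,dx-\frac{a+b}2=\frac1\varepsilon\int_B(u-\bar u)\,dx. \tag{3.4}$$

It satisfies $|\tau(u)-\tau(\hat u)|\le\varepsilon^{-1/2}\|u-\hat u\|$.

### 3.4. The targets

A *parameter* is a pair $(\varphi,\chi)\in C^4(I)\times C^2(\bar\Omega)$ with

$$\|\varphi\|_{C^4}\le\varepsilon,\qquad\|\chi\|_{C^2}\le\varepsilon,\qquad\chi=0\ \text{ outside }D.$$

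We write $\Phi=\Phi_0+\varphi$. The function $\chi$ is needed only in Section 8. Our targets have the form

$$y_d=\bar y+\Delta(P+\chi)-f'(\bar y)P,\qquad P=P_0+P_1, \tag{3.5}$$

where the correction $P_1\in W^{2,\infty}(\Omega)$ is supported in $B$. For such a target, the adjoint state of $u$ is $P+\chi+Q(u)$, where $Q(u)\in Y$ solves

$$L_yQ(u)=y-\bar y-(f'(y)-f'(\bar y))P-f'(y)\chi,\qquad y=S(u). \tag{3.6}$$

## 4. The free boundaries

The unknown of the fixed point argument is the curve $t\mapsto Q(u_t)$. Let $\mathcal K$ be the set of continuous functions $q:I\times\bar\Omega\to\mathbb R$ with

$$\begin{aligned}
&\|\partial_t^j(q-tq_*)\|_{L^\infty(I\times\Omega)}\le\eta,\quad j=0,1,2,3,&&\text{(K1)}\\
&\|q+\alpha t\|_{W^{2,\infty}(I\times\mathcal A)}\le\eta,&&\text{(K2)}\\
&\|q\|_{W^{2,\infty}(I\times\Omega')}\le\kappa^{-1/2}.&&\text{(K3)}
\end{aligned}$$

These bounds survive uniform limits. Hence $\mathcal K$ is complete for the metric

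$$d(q,\tilde q)=\|q-\tilde q\|_\infty+\|\partial_tq-\partial_t\tilde q\|_\infty.$$

The set is convex. It is also nonempty: by (3.1) it contains $tg$ for a smooth $g$ that is uniformly close to $q_*$ and equals $-\alpha$ near $x_0$. For small $\eta$, all its elements satisfy $|q|\le q_0$.

When two triples $(q,\varphi,\chi)$ and $(\tilde q,\tilde\varphi,\tilde\chi)$ are compared, we write

$$\delta=d(q,\tilde q)+\|\varphi-\tilde\varphi\|_{C^2}.$$

**LEMMA 4.1.** *For $q\in\mathcal K$ and a parameter $(\varphi,\chi)$ there is a correction $P_1$, supported in $\{3/5\le r\le3/4\}$, such that*

$$u_t:=U\big(P+\chi+q(t)-\Phi'(t)\mathbf 1_B\big)\quad\text{satisfies}\quad\tau(u_t)=t\quad\text{for all }t\in I. \tag{4.1}$$

*It obeys $\|P_1\|_{W^{1,\infty}(\mathcal A)}\le C\eta$ and $\|P_1\|_{W^{2,\infty}(\mathcal A)}\le C$. In $B$, the set $\{a<u_t<b\}$ has the form $\{R(t,\omega)<r<\sigma(t)\}$, where $R$ and $\sigma$ are bounded by $C$ in $C^{1,1}$ with respect to $t$. For two triples,*

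$$\|R-\tilde R\|_\infty+\|\sigma-\tilde\sigma\|_\infty+\|P_1-\tilde P_1\|_\infty\le C\delta. \tag{4.2}$$

*Proof.* Fix a linear extension operator $\mathcal E$ from $I$ to $I'$ that is bounded on $W^{j,\infty}$ for $j\le3$ and produces functions vanishing near the ends of $I'$. Higher-order reflection followed by a cutoff will do. Apply it in the variable $t$ and put

$$s=s_0+\mathcal E(\varphi'-\alpha t-q)\qquad\text{on }I'\times B.$$

Then $s=\Phi'-q$ for $t\in I$. By (K2), $s-s_0$ is $O(\eta)$ in $W^{2,\infty}(I'\times\mathcal A)$. By (K1) and (3.1), this difference and its first three $t$-derivatives are $O(\eta)$ on $I'\times B$. In this proof, subscripts on $s$, $R$ and $F$ denote partial derivatives.

*The inner boundary.* On $\mathcal A$ we have $\Pi'-s_r\ge\beta/2$. Hence

$$\Pi(R)-s(t,R,\omega)=k_b$$

has a unique solution $R=R_0+O(\eta)$ in $(1/6,5/6)$. From $R_t=s_t/(\Pi'-s_r)$ we see that $R_t=R_0'+O(\eta)$ and that $R_t$ is Lipschitz in $t$ with constant $C$.

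*The outer boundary.* Define $\sigma(t)$ by

$$F(t,\sigma):=\int\!\!\int_{R(t,\omega)}^{\sigma}s_t(t,r,\omega)\,dr\,d\omega=\nu. \tag{4.3}$$

The derivatives

$$F_\sigma=\int s_t(t,\sigma,\omega)\,d\omega\ge\frac\alpha2,\qquad F_t=\int\Big(\int_R^\sigma s_{tt}\,dr-s_t(t,R,\omega)R_t\Big)d\omega$$

are Lipschitz with constant $C$. Moreover, $F$ differs from $s_0'(t)(\sigma-R_0(t))$ by $O(\eta)$ in $C^1$. By (3.2), equation (4.3) has a unique solution. It is bounded in $C^{1,1}(I')$, satisfies $\|\sigma-\sigma_0\|_{C^1}\le C\eta$, and equals $\sigma_0$ near the ends of $I'$. Thus $\sigma$ is an increasing diffeomorphism onto $\sigma_0(I')$. Its inverse $T$ is bounded in $C^{1,1}$ and is $O(\eta)$-close to $\sigma_0^{-1}$ in $C^1$.

*The correction.* Set

$$P_1(r,\omega)=k_a+s(T(r),r,\omega)-\Pi(r)\qquad\text{for }r\in\sigma_0(I').$$

Since $\Pi(r)=k_a+s_0(\sigma_0^{-1}(r))$, this function has the stated bounds and vanishes near the ends of $\sigma_0(I')$. Extend it by zero.

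For each $t\in I'$, the function $P-s$ is below $k_b$ for $r\le1/6$, above $k_a$ for $5/6\le r\le1$, and strictly increasing in $r$ in between. It equals $k_b$ at $R$ and $k_a$ at $\sigma$. Therefore (4.3) gives

$$\frac d{dt}\int\!\!\int_0^1U(P-s)\,dr\,d\omega=\frac1\nu F(t,\sigma(t))=1.$$

At $t=-3\ell$ we have $s=s_0$, and $P_1$ is supported outside the outer boundary. So $U(P-s)=U(\Pi-s_0)$ there, and its mean exceeds $(a+b)/2$ by $m(s_0(t))=t$. This proves (4.1).

Finally, changing the triple changes $s$ and $s_t$ by at most $C\delta$. The defining equations then show, in turn, that $R$, $F$, $\sigma$, $T$ and $P_1$ change by at most $C\delta$. $\square$

We need three $t$-derivatives of $u_t$, and they exist only in a weak norm. The following lemma provides them.

**LEMMA 4.2.** *Let $\mathcal S=\{R_-<|x|<R_+\}$ with $R_->0$. Let $R(t,\omega)\in(R_-,R_+)$ be continuous, and let $g$ be Lipschitz on $I\times\mathcal S$. Suppose both are $C^{1,1}$ in $t$, with*

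$$|R_t|+|R_{tt}|\le\theta\le C,\qquad|g|+|g_t|+|g_{tt}|+\theta|\nabla g|\le C.$$

*Put $\mathcal S_t=\{x\in\mathcal S:|x|<R(t,x/|x|)\}$. For $\psi\in H^2(\mathcal S)$, the function $t\mapsto\int_{\mathcal S_t}g\psi\,dx$ is $C^{1,1}$, and*

$$\Big|\frac{d^j}{dt^j}\int_{\mathcal S_t}g\psi\,dx-\int_{\mathcal S_t}(\partial_t^jg)\psi\,dx\Big|\le C_{\mathcal S}\,\theta\,\|\psi\|_{H^2(\mathcal S)},\qquad j=1,2.$$

*Proof.* By density we may take $\psi$ smooth. The one-dimensional Sobolev inequality on rays gives

$$M:=\int\sup_{R_-<z<R_+}(|\psi|+|\nabla\psi|)(z\omega)\,d\omega\le C_{\mathcal S}\|\psi\|_{H^2(\mathcal S)}.$$

The first derivative equals $\int_{\mathcal S_t}g_t\psi\,dx$ plus a fixed multiple of $\int g(t,R\omega)\psi(R\omega)R^{N-1}R_t\,d\omega$. The latter term and its Lipschitz constant are bounded by $C_{\mathcal S}\theta M$. Differentiating the former gives $\int_{\mathcal S_t}g_{tt}\psi\,dx$ and one more boundary term with the same bound. $\square$

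**LEMMA 4.3.** *The curve (4.1) is $C^1$ in $L^2(\Omega)$, with $\|u_t-\bar u\|+\|u_t'\|\le C\varepsilon^{1/2}$. Furthermore,*

$$\|u_t-\bar u-\varepsilon t\,\delta_{x_0}\|_{C^{2,1}(I;Y^*)}\le C\varepsilon\rho^{1/2}, \tag{4.4}$$

$$\|u_t-\tilde u_t\|_{C^1(I;Y^*)}\le C\varepsilon\rho^{1/2}\delta. \tag{4.5}$$

*Proof.* On $D$ we have $u_t=\bar u$. We treat $E$ and $B$ separately, testing with $\psi\in Y$, $\|\psi\|_Y\le1$.

*The set $E$.* Here $u_t=U(\vartheta)$ with $\vartheta=P_0+q$. Where $P_0=0$, the bound $|q|\le q_0$ keeps $\vartheta$ away from both kinks.

Consider a layer $\rho_i\le|x-x_i|\le\rho_i+\kappa$ and a kink $k$. The coefficient of $\zeta_i$ in $P_0$ has distance at least $2q_0$ from $k$, and so has $0$. Thus the signs of $\vartheta-k$ on the two sides of the layer are independent of $t$ and of the direction. For the same reason, $\zeta_i$ is bounded away from $0$ and $1$, independently of $\kappa$, wherever $\vartheta=k$.

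Let $\partial_n$ denote the radial derivative. By (K3), at such points $\partial_n\vartheta$ has a fixed sign and $|\partial_n\vartheta|\ge1/(C_\varepsilon\kappa)$. So the set $\{\vartheta=k\}$ in the layer is either always empty or always a radial graph $R(t,\omega)$. We have

$$R_t=-\frac{\partial_t\vartheta}{\partial_n\vartheta},\qquad|\partial_t\vartheta|+|\partial_t^2\vartheta|\le C,\qquad|\partial_t\partial_n\vartheta|\le C\kappa^{-1/2},\qquad|\partial_n^2\vartheta|\le C_\varepsilon\kappa^{-2}.$$

It follows that $|R_t|+|R_{tt}|\le C_\varepsilon\kappa$. Interpolating linearly between $q$ and $\tilde q$ gives in the same way $|R-\tilde R|\le C_\varepsilon\kappa\delta$.

On $E$, the derivative $u_t'$ equals $-\partial_tq/\nu$ times the indicator function of $\{k_b<\vartheta<k_a\}$. Apply Lemma 4.2 to each of the finitely many graphs, with $g=\partial_tq$, $\theta=C_\varepsilon\kappa$ and shells independent of $\kappa$. The volume terms combine to integrals over subsets of $E$. Hence

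$$\Big\|\int_E(u_t-\bar u)\psi\,dx\Big\|_{C^{2,1}(I)}\le C\varepsilon^2+C_\varepsilon\kappa\le C\varepsilon^2.$$

Likewise, $u_t-\tilde u_t$ and $u_t'-\tilde u_t'$ have $L^1(E)$ norm at most $C\varepsilon^2\delta$.

*The ball $B$.* Put $\psi_B(\xi)=\psi(x_0+\rho\xi)-\psi(x_0)$. Scaling and the embeddings of $Y$ give

$$\|\psi_B\|_\infty+\|\psi_B\|_{H^2(|\xi|<1)}\le C(\rho^{1/2}+\rho^{1-N/6}+\rho^{2-N/2})\le C\rho^{1/2}. \tag{4.6}$$

Since $\tau(u_t)=t$ exactly,

$$\int_B(u_t-\bar u)\psi\,dx-\varepsilon t\,\psi(x_0)=\varepsilon\int\!\!\int_0^1(u_t-\bar u)\psi_B\,dr\,d\omega.$$

Here $u_t'=\nu^{-1}(\partial_ts)\mathbf 1_{\{R<r<\sigma\}}$, with $R$ and $\sigma$ from Lemma 4.1. Lemma 4.2, applied on $\mathcal A$, bounds the right-hand side by $C\varepsilon\rho^{1/2}$ in $C^{2,1}(I)$. This proves (4.4).

By (4.2), $u_t-\tilde u_t$ and $u_t'-\tilde u_t'$ have $L^1(B)$ norm at most $C\varepsilon\delta$. Both have mean zero on $B$, so (4.6) yields (4.5).

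Finally, $u_t-\bar u$ and $u_t'$ are bounded and supported in $B\cup E$, and all the boundaries move continuously. This gives the assertions in $L^2(\Omega)$. $\square$

## 5. State and adjoint equation

For $q\in\mathcal K$, take $P$ and $u_t$ from Lemma 4.1 and define $q^+(t)=Q(u_t)$ by (3.6).

**LEMMA 5.1.** *We have $q^+\in\mathcal K$. The states $y_t=S(u_t)$ satisfy*

$$\|y_t-\bar y-\varepsilon tG\|_{C^{2,1}(I;L^2)}=o(\varepsilon). \tag{5.1}$$

*Proof.* By (2.1) and Lemma 4.3, $\|y_t-\bar y\|_\infty+\|y_t'\|_\infty\le C\varepsilon^{1/2}$. The difference $y_t-\bar y$ solves a linear equation with right-hand side $u_t-\bar u$ and a potential that tends uniformly to $f'(y_c)$. Omitting the index $t$, the derivatives satisfy

$$L_yy'=u',\qquad L_yy''=u''-f''(y)y'^2,\qquad L_yy'''=u'''-3f''(y)y'y''-f'''(y)y'^3$$

in $Y^*$, the last one for almost every $t$. The differentiations are justified successively. Indeed, $t\mapsto L_{y_t}^{-1}\in\mathcal L(Y^*,L^2)$ is Lipschitz, and so are the first two right-hand sides.

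By (4.4), we obtain first $y-\bar y=\varepsilon tG+o(\varepsilon)$ and $y'=\varepsilon G+o(\varepsilon)$ in $L^2(\Omega)$. In particular $\|y'^2\|\le C\varepsilon^{3/2}$, and then $\|y''\|+\|y'''\|=o(\varepsilon)$. This is (5.1). The chain rule now gives

$$f'(y_t)-f'(\bar y)=\varepsilon tf''(y_c)G+o(\varepsilon)\qquad\text{in }C^{2,1}(I;L^2).$$

Consequently, the right-hand side of (3.6) equals $-t\,\varepsilon P_0f''(y_c)G+o(1)$ in $C^{2,1}(I;L^2)$. Multiplication by an $L^2$ function maps $Y$ boundedly into $L^2$, so $L_{y_t}=L_{y_c}+o(1)$ in $C^{2,1}(I;\mathcal L(Y,L^2))$. Hence

$$q^+(t)=-t\,L_{y_c}^{-1}\big(\varepsilon P_0f''(y_c)G\big)+o(1)\qquad\text{in }C^{2,1}(I;Y).$$

The operator $L_{y_c}^{-1}:L^2(\Omega)\to C(\bar\Omega)$ is compact. Thus (3.3) proves (K1) for $q^+$, even with $o(1)$ in place of $\eta$.

For the remaining bounds, write

$$-\Delta q^+=H:=y-\bar y-(f'(y)-f'(\bar y))P-f'(y)(\chi+q^+).$$

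On $B$, this reads $-\Delta_\xi(q^++\alpha t)=\rho^2H$. There $H$ is bounded in $C^{0,1/2}$ with respect to $\xi$, and $\partial_tH$ is bounded. We have just shown that $q^++\alpha t$ and its first two $t$-derivatives are $o(1)$ on $B$. The interior Schauder estimate for $q^++\alpha t$ and the interior gradient estimate for $\partial_tq^++\alpha$, see [7], give (K2).

On $\Omega$ we have $\|H\|_{C^{0,1/4}}\le C_\varepsilon\kappa^{-1/4}$ and $\|\partial_tH\|_\infty\le C_\varepsilon$. The same interior estimates bound $q^+$ by $C_\varepsilon\kappa^{-1/4}$ in $W^{2,\infty}(I\times\Omega')$. This gives (K3) for small $\kappa$. $\square$

**LEMMA 5.2.** *For each parameter, the map $q\mapsto q^+$ has a unique fixed point in $\mathcal K$. For the associated target (3.5), the controls $u_t$ and their adjoint states $p_t$ satisfy*

$$u_t=U\big(p_t-\Phi'(t)\mathbf 1_B\big),\qquad\tau(u_t)=t\qquad(t\in I). \tag{5.2}$$

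*The functions $P$ belonging to two parameters satisfy*

$$\|P-\tilde P\|_\infty\le C\big(\|\varphi-\tilde\varphi\|_{C^2}+\|\chi-\tilde\chi\|\big). \tag{5.3}$$

*Proof.* Compare two triples. By (2.1), (4.5) and

$$L_y(y'-\tilde y')=u'-\tilde u'-(f'(y)-f'(\tilde y))\tilde y',$$

both $y-\tilde y$ and $f'(y)-f'(\tilde y)$ are bounded by $C\varepsilon\rho^{1/2}\delta$ in $C^1(I;L^2)$. Now subtract the equations (3.6) and their $t$-derivatives. Use $\|P\|_\infty\le C/\varepsilon$, the bound $\|f'(\tilde y)-f'(\bar y)\|_{C^1(I;L^2)}\le C\varepsilon$, and (4.2). The result is

$$d(q^+,\tilde q^+)\le C\|q^+-\tilde q^+\|_{C^1(I;Y)}\le C\rho^{1/2}\delta+C\|\chi-\tilde\chi\|.$$

For equal parameters and small $\varepsilon$, the map is therefore a contraction. At its fixed point, $p_t=P+\chi+q(t)$, so (4.1) becomes (5.2). Applying the last estimate to two fixed points and using (4.2) gives (5.3). $\square$

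From now on, $P$, $y_d$ and $u_t$ denote the objects belonging to the fixed point.

## 6. Estimation of the objective functional

Equation (5.2) is the first-order condition for minimizing $J$ subject to $\tau(u)=t$. We show that it implies global optimality under this constraint. Put $C_*=2(b-a)+|\Omega|^{1/2}$.

**LEMMA 6.1.** *Let $\hat u\in U_{ad}$ satisfy $\|\hat u-\bar u\|_1\le C_*\varepsilon$ and $\hat u=U(\hat p-\lambda\mathbf 1_B)$ for some $\lambda\in\mathbb R$. Then every $u\in U_{ad}$ with $\tau(u)=\tau(\hat u)$ satisfies*

$$J(u)\ge J(\hat u)+\frac\nu4\|u-\hat u\|^2.$$

*Proof.* By (2.1) and (3.6), $\|\hat p-P_0\|_\infty\le C$. Put $v=u-\hat u$ and $X=\|v\|_{L^1(D)}$. On $D$ we have $\hat u=\bar u$ and

$$\int_D(\hat p+\nu\hat u)v\,dx\ge K_1X/\varepsilon. \tag{6.1}$$

The integral over $B\cup E$ is nonnegative by (2.2), because $\int_Bv\,dx=0$. In view of (2.3), it remains to estimate $(\hat p,\Theta)$.

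Suppose first that $X>\varepsilon^{1/2}$. Then $\|v\|_1\le2X$. By (3.3) and the compact embedding $W^{1,1}\subset L^1$, we have $|(\varepsilon\hat p-\mu,\Theta)|\le o(1)\|\Theta\|_{W^{1,1}}$. Lemma 2.1 and the choice of $K_1$ yield

$$|(\hat p,\Theta)|\le\big(2C_0\|\mu\|_\infty+o(1)\big)X/\varepsilon\le K_1X/\varepsilon. \tag{6.2}$$

Now let $X\le\varepsilon^{1/2}$. From $|E|\le\varepsilon^2$, $\int_Bv\,dx=0$ and (4.6), we get

$$\|v\|_{Y^*}\le C\big(X+\varepsilon\|v\|+(\varepsilon\rho)^{1/2}\|v\|\big).$$

Therefore

$$|(\hat p,\Theta)|\le\frac C\varepsilon\|v\|_{Y^*}^2\le\frac{CX^2}\varepsilon+C(\varepsilon+\rho)\|v\|^2\le\frac{K_1X}\varepsilon+\frac\nu4\|v\|^2.$$

In both cases, (2.3) gives the claim. $\square$

**LEMMA 6.2.** *Every $u\in U_{ad}$ satisfies $J(u)-J(\bar u)\ge\varepsilon\big(\Psi(\tau(u))-C\eta-o(1)\big)$.*

*Proof.* Apply (2.3) with $\hat u=\bar u$. Put $v=u-\bar u$, $t=\tau(u)$ and $X=\|v\|_{L^1(D)}$. By (3.6), the adjoint state of $\bar u$ is $\bar p=P+O(\varepsilon)$, uniformly on $\Omega$. Thus (6.1) holds again, and the set $E$ contributes at least $-C\varepsilon^3$ to the linear term.

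On $B$, the expression $(\Pi-z+\nu\bar u)v+\nu v^2/2$ is minimized pointwise by $v=U(\Pi-z)-\bar u$. The mean of the minimal values vanishes at $z=0$ and has derivative $-m(z)$. Taking $z=\alpha t$ and using $\bar p=\Pi+O(\eta)$ on $B$, we obtain

$$\int_B\Big[(\bar p+\nu\bar u)v+\frac\nu2v^2\Big]dx\ge\varepsilon\Big(\frac\alpha2t^2+\Psi(t)-C\eta\Big). \tag{6.3}$$

If $X>\varepsilon^{1/2}$, then (6.2) finishes the proof, since its derivation did not use the mean of $v$.

Let $X\le\varepsilon^{1/2}$. Then $\|y-y_c\|_\infty=o(1)$ and $\|v-\varepsilon t\delta_{x_0}\|_{Y^*}\le CX+o(\varepsilon)$. Hence

$$\|y-\bar y-\varepsilon tG\|\le CX+o(\varepsilon),\qquad\Theta=\tfrac12\big(f''(y_c)+o(1)\big)(y-\bar y)^2.$$

Since $|t|\le b-a$, relations (3.1) and (3.3) give

$$(\bar p,\Theta)\le\frac{\varepsilon\alpha}2t^2+o(\varepsilon)+CX+\frac{CX^2}\varepsilon\le\frac{\varepsilon\alpha}2t^2+o(\varepsilon)+\frac{K_1X}\varepsilon.$$

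Together with (6.1) and (6.3), this proves the lemma. $\square$

## 7. The realization theorem

**THEOREM 7.1.** *Assume (A1)–(A3). There are a ball $B\subset\Omega$ of volume $\varepsilon$, numbers $\ell,\gamma>0$, and a smooth convex function $\Phi_0\ge0$ on $I=[-2\ell,2\ell]$ with zero set $[-\ell,\ell]$, such that the following holds with $\tau$ as in (3.4).*

*For every $\varphi\in C^4(I)$ with $\|\varphi\|_{C^4}\le\varepsilon$, there are a target $y_d\in L^\infty(\Omega)$ and a Lipschitz curve $I\ni t\mapsto u_t\in U_{ad}$ with $\tau(u_t)=t$ for which, with $\Phi=\Phi_0+\varphi$:*

(i) *$J(u_t)=J(u_0)+\varepsilon(\Phi(t)-\Phi(0))$ for all $t\in I$.*

(ii) *$J(u)\ge J(u_t)+\frac\nu4\|u-u_t\|^2$ whenever $u\in U_{ad}$ and $\tau(u)=t\in I$.*

(iii) *$J(u)\ge J(u_0)+\gamma$ whenever $u\in U_{ad}$ and $|\tau(u)|\ge3\ell/2$.*

(iv) *The control $u_t$ is stationary if and only if $\Phi'(t)=0$. Every stationary control within $L^2$-distance $\varepsilon$ of some $u_t$ with $|t|\le3\ell/2$ lies on the curve.*

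*The targets form a bounded subset of $L^\infty(\Omega)$.*

*Proof.* We prove all assertions for the target of an arbitrary parameter $(\varphi,\chi)$. Boundedness follows from (3.5) and Lemma 4.1.

By (5.2) and (2.2), the function $t'\mapsto(p_t+\nu u_t-\Phi'(t)\mathbf 1_B,u_{t'})$ is minimal at $t'=t$. For interior $t$, this gives

$$\frac d{dt}J(u_t)=(p_t+\nu u_t,u_t')=\Phi'(t)\int_Bu_t'\,dx=\varepsilon\Phi'(t),$$

which proves (i). Since $\|u_t-\bar u\|_1\le2(b-a)\varepsilon$, Lemma 6.1 gives (ii).

In particular $J(u_0)\le J(\bar u)$. For small $\eta$ and $\varepsilon$, Lemma 6.2 therefore gives (iii) with $\gamma=\frac\varepsilon2\min\Psi(\pm3\ell/2)$.

If $\Phi'(t)=0$, then $u_t$ is stationary by (5.2). Conversely, $p_t+\nu u_t=\Phi'(t)$ on the inactive shell in $B$, so stationarity forces $\Phi'(t)=0$. Finally, let $\hat u$ be stationary with $\|\hat u-u_t\|\le\varepsilon$ and $|t|\le3\ell/2$. Then $\tau(\hat u)\in I$ and $\|\hat u-\bar u\|_1\le C_*\varepsilon$. By Lemma 6.1 with $\lambda=0$, the control $\hat u$ minimizes $J$ on its level set of $\tau$. By (ii), $\hat u=u_{\tau(\hat u)}$. $\square$

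The smallness of $\varphi$ is only a normalization. Every $C^4$ function on $[-\ell,\ell]$ can be extended to $I$ and multiplied by a small positive constant, and $\Phi_0$ vanishes on $[-\ell,\ell]$.

By (i)–(iii), the global minimizers of (P) are exactly the $u_t$ for which $t$ minimizes $\Phi$. For interior $t$, the control $u_t$ is a local minimizer if and only if $t$ is a local minimizer of $\Phi$. The curve is bi-Lipschitz because $\tau(u_t)=t$. Hence, by (i) and (ii), quadratic growth holds at such a minimizer if and only if $\Phi''(t)>0$.

**COROLLARY 7.2.** *Assume (A1)–(A3). Each of the following occurs for some $y_d\in L^\infty(\Omega)$.*

(a) *The set of global minimizers is bi-Lipschitz equivalent to a prescribed nonempty compact set $Z\subset\mathbb R$.*

(b) *There is a unique global minimizer $\hat u$, but no estimate $J(u)-J(\hat u)\ge c'\|u-\hat u\|^k$ with $c',k>0$ holds for admissible $u$ near $\hat u$.*

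(c) *There is a unique global minimizer, and it is a limit of other local minimizers.*

*Proof.* For (a), move $Z$ into $[-\ell,\ell]$ by an affine map and take a small smooth $\varphi\ge0$ with zero set $Z$. For (b), take a small multiple of $e^{-1/t^2}$. For (c), take a small multiple of $e^{-1/t^2}(2+\sin t^{-4})$. Its derivative changes sign infinitely often near $0$. $\square$

## 8. Finite element discretization

We now add an assumption on the discretization.

**(A4)** $\Omega$ is a convex polygon or polyhedron, and $(\mathcal T_n)$ is a shape-regular sequence of simplicial meshes with mesh sizes $h_n\to0$. The discrete state $S_n(u)$ is the Galerkin solution of (1.2) in the space $V_n\subset H_0^1(\Omega)$ of continuous piecewise affine functions. The discrete controls are either the piecewise constant elements of $U_{ad}$, as in [3, 13], or all of $U_{ad}$, as in [9].

Let $J_n$ be (1.1) with $S_n$ in place of $S$, and let $\mathcal M_n$ be its set of global minimizers. All integrals are evaluated exactly.

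Test the error equation with the difference of $S_n(u)$ and the nodal interpolant of $S(u)$. By monotonicity of $f$, this gives the standard bound $\|S_n(u)-S(u)\|_{H^1}\le Ch_n$ on $U_{ad}$. The targets of all parameters are bounded. Their optimal controls $U(p)$ are therefore bounded in $H^1(\Omega)$, and they are approximated uniformly by their element means. It follows that $J(u)-\min J\to0$, uniformly over all parameters and all $u\in\mathcal M_n$. By Theorem 7.1, for large $n$,

$$|\tau(u)|<3\ell/2,\qquad\|u-u_{\tau(u)}\|\le e_n\le\varepsilon/2\qquad(u\in\mathcal M_n), \tag{8.1}$$

where $e_n\to0$ does not depend on the parameter.

Let $\Sigma$ be the set of all stationary controls of (P). Then (8.1) and Theorem 7.1(iv) imply

$$\operatorname{dist}(u,\Sigma)\ge\min\Big\{\frac\varepsilon2,\ \varepsilon^{1/2}\operatorname{dist}\big(\tau(u),\{\Phi'=0\}\big)\Big\}\qquad(u\in\mathcal M_n). \tag{8.2}$$

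The discrete minimizers might be spread along the curve. The next lemma concentrates them without changing $\Phi$. We call a parameter *interior* if both norm bounds in Section 3.4 are strict.

**LEMMA 8.1.** *Let $(\varphi,\chi)$ be an interior parameter and $L>0$. For every sufficiently large $n$ there are a number $t_n$ and parameters $(\varphi,\tilde\chi)$, arbitrarily close to $(\varphi,\chi)$, such that*

$$|\tau(u)-t_n|<L/8\qquad\text{for all }u\in\mathcal M_n \tag{8.3}$$

*holds for every parameter in a neighborhood of $(\varphi,\tilde\chi)$.*

*Proof.* Choose $\chi_0\in C_c^\infty(\operatorname{int}D)$ with $\|\chi_0-1\|\le2\varepsilon^{1/2}$, and set

$$g(t)=-(\Delta\chi_0,y_t)=(\chi_0,\bar u-f(y_t)).$$

By (5.1), $g'(t)=-\varepsilon\big((f'(y_c),G)+o(1)\big)$. Since $f'\ge0$, we have $f'(y_c)>0$ wherever $f''(y_c)\ne0$. Hence, with $\varepsilon$ fixed small enough, $g'\le-c_1<0$ on $I$.

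Put $\Lambda(u)=-(\Delta\chi_0,S_n(u))$. By (8.1), for large $n$,

$$|\Lambda(u)-g(\tau(u))|\le c_1L/32\qquad(u\in\mathcal M_n). \tag{8.4}$$

Fix such an $n$. Let $u^*$ minimize the weakly continuous function $\Lambda$ on the weakly compact set $\mathcal M_n$, and put $t_n=\tau(u^*)$.

For $v\in V_n$, the distribution $\Delta v$ is a finite measure on the faces of the mesh. These faces form a null set. So there are functions $\chi_1\in C_c^\infty(\operatorname{int}D)$ of arbitrarily small $L^2$ norm that agree with $\chi_0$ on the faces. They satisfy $(\Delta\chi_1,v)=(\Delta\chi_0,v)$ for all $v\in V_n$.

Replace $\chi$ by $\chi+\theta\chi_1$ with small $\theta>0$. By (5.3), $P$ changes by at most $C\theta\|\chi_1\|$ in the maximum norm. By (3.5), the new discrete objective is, up to a constant,

$$J_n+\theta\Lambda+r_\theta,\qquad|r_\theta|\le C_n\theta\|\chi_1\|.$$

Here we used again that $\Delta S_n(u)$ is a finite measure, and $C_n$ is independent of $\chi_1$ and $\theta$. Fix $\chi_1$ with $2C_n\|\chi_1\|\le c_1L/32$.

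Let $u^\theta$ be any minimizers of the new objectives. Comparison with $u^*$ shows that $\Lambda(u^\theta)\le\Lambda(u^*)+c_1L/32$. Every weak accumulation point $u^0$ as $\theta\to0$ belongs to the original set $\mathcal M_n$. Therefore

$$0\le\Lambda(u^0)-\Lambda(u^*)\le c_1L/32,$$

and (8.4) gives $|\tau(u^0)-t_n|\le3L/32$. Thus (8.3) holds for all sufficiently small $\theta$.

By (5.3), the discrete objective depends continuously on the parameter, uniformly in $u$ and up to constants. The same compactness argument shows that the strict inequality (8.3) persists in a neighborhood. $\square$

**THEOREM 8.2.** *Assume (A1)–(A4). There are a bounded set $\mathcal Y\subset L^\infty(\Omega)$ and a number $r_*>0$ with the following properties, where distances are taken in $L^2(\Omega)$.*

(a) *For every sufficiently large $n$ there is $y_d\in\mathcal Y$ such that (P) has a unique global minimizer, quadratic growth holds there, and*

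$$\operatorname{dist}(u,\Sigma)\ge r_*\qquad\text{for all }u\in\mathcal M_n.$$

(b) *For every sequence $d_n\to0$ of positive numbers there is a single $y_d\in\mathcal Y$ such that (P) has a unique global minimizer, the discrete global minimizers converge to it, and for infinitely many $n$*

$$\operatorname{dist}(u,\Sigma)\ge d_n\qquad\text{for all }u\in\mathcal M_n.$$

*Proof.* Let $\mathcal Y$ be the set of targets of all parameters. We first describe one step.

Suppose an interior parameter has a convex $\Phi\ge0$ whose zero set is an interval $Z$ of length $L>0$. Apply Lemma 8.1. One of the two closed end subintervals of $Z$ of length $L/8$, say $Z'$, has distance at least $3L/8$ from $t_n$. Add to $\varphi$ a small smooth convex function $\psi\ge0$ with nonempty zero set contained in $Z'$. The new parameter is as close to the old one as we wish. Throughout a neighborhood of it,

$$\operatorname{dist}(\tau(u),Z')\ge L/4\qquad(u\in\mathcal M_n). \tag{8.5}$$

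For (a), start from the parameter $(0,0)$, for which $L=2\ell$. Let $\psi$ be a small multiple of $(t-z)^2$ with $z\in Z'$. Then $z$ is the only critical point of the new $\Phi$, and $\Phi''(z)>0$. By (8.2) and (8.5), the claim holds with $r_*=\frac12\min\{\varepsilon,\varepsilon^{1/2}\ell\}$.

For (b), we iterate the step as in the classical condensation of singularities. Start from $(0,0)$ and $Z_0=[-\ell,\ell]$. At stage $j$, choose $n_j>n_{j-1}$ so large that the step applies and

$$d_{n_j}\le\min\{\varepsilon/2,\ \varepsilon^{1/2}|Z_{j-1}|/4\}.$$

Choose $\psi_j$ with zero set exactly $Z_j:=Z'$. Around the new parameter choose a closed ball of interior parameters, of radius at most $2^{-j}$, on which (8.5) holds for $n=n_j$. By making the changes small, we can arrange that these balls are nested.

The balls have a common point. For this parameter, $\Phi=\Phi_0+\sum_j\psi_j$ is convex and nonnegative, and it vanishes only at the single point $t_*$ of $\bigcap_jZ_j$. Hence $t_*$ is its only critical point, and $u_{t_*}$ is the unique global minimizer. Since $J(u)\to\min J$ for $u\in\mathcal M_n$, Theorem 7.1 shows that the discrete minimizers converge to $u_{t_*}$. Finally, (8.2) and (8.5) give the lower bound for every $n_j$. $\square$

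The theorem limits every a-posteriori method that, like the one in [13], encloses a local minimizer in a ball around a discrete global solution. For the targets and meshes above, no such method can return a radius below $r_*$, respectively $d_n$, because the smaller ball contains no stationary control.

## 9. Example

Rösch and Wachsmuth [13] consider the data

$$\Omega=(0,1)^2,\qquad f(y)=y^3,\qquad\nu=0.1,\qquad a=-0.1,\qquad b=0.5.$$

For $y_d=8\sin\pi x_1\sin\pi x_2-4$, they report a verified unique global solution satisfying (SSC), with an error bound that decreases linearly in $h$.

These data satisfy (A1)–(A3), since $S(b)$ is positive in $\Omega$. After changing only the target, the same problem has exactly $k$ optimal controls for any given $k\ge1$, or a Cantor set of them, or an arc of them. For a further target it is uniquely solvable, but on uniformly refined meshes the control error is at least $1/\log\log(1/h_n)$ for infinitely many $n$. So what is verified in [13] is a property of that particular target. Not even a qualitative version, such as finiteness of the solution set or some positive order of convergence, follows from the equation, the bounds and the control cost.

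Our targets are large and oscillate strongly, and we have proved only that they are bounded. We do not know whether Theorem 7.1 holds with $C^\infty$ targets for smooth $\varphi$, or which solution sets of dimension two or more can occur.

## REFERENCES

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65:261–288, 2016.

[2] S. Akindeinde and D. Wachsmuth. A-posteriori verification of optimality conditions for control problems with finite-dimensional control space. RICAM Report 2011-23, 2011.

[3] N. Arada, E. Casas, and F. Tröltzsch. Error estimates for the numerical approximation of a semilinear elliptic control problem. *Comput. Optim. Appl.*, 23:201–229, 2002.

[4] J. F. Bonnans. Second-order analysis for control constrained optimal control problems of semilinear elliptic systems. *Appl. Math. Optim.*, 38:303–325, 1998.

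[5] E. Casas and F. Tröltzsch. Second order analysis for optimal control problems: improving results expected from abstract theory. *SIAM J. Optim.*, 22:261–279, 2012.

[6] C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields*, 12, 2022. arXiv:2007.08250.

[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin, 2001.

[8] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[9] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[10] H. D. Mittelmann. Verification of second-order sufficient optimality conditions for semilinear elliptic and parabolic control problems. *Comput. Optim. Appl.*, 20:93–110, 2001.

[11] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.*, 25:2127–2162, 2023.

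[12] P. Poláčik. Realization of any finite jet in a scalar semilinear parabolic equation on the ball in $\mathbb R^3$. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 18:83–102, 1991.

[13] A. Rösch and D. Wachsmuth. Numerical verification of optimality conditions. *SIAM J. Control Optim.*, 47:2557–2581, 2008.

[14] F. Tröltzsch. *Optimal Control of Partial Differential Equations*. American Mathematical Society, Providence, 2010.
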